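\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Gcal}{\mathcal{G}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Asymptotic Periodicity of Proximal Splitting Iterations\\ in CAT(0) Cube Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic proximal splitting with constant step sizes can fail to converge in a Hadamard space when the functions have no common minimizer. We determine what happens instead in CAT(0) cube complexes of finite dimension $n$, such as the space of phylogenetic trees. Let $P=2\lcm(1,\dots,n)$. If each function has a minimizer, or if the iteration has a fixed point, then the distance between iterates $P$ sweeps apart decays at a polynomial rate. The constant and the exponent, which we do not compute, depend only on $n$, the number of functions and a radius. If the complex is locally finite and a fixed point exists, every orbit converges to a periodic orbit. Its period is the order of an $n\times n$ signed permutation matrix, and every such order occurs in tree space of dimension $n$. On a ball about a fixed point, uniform linear convergence to the fixed points is equivalent to a linear error bound for the residual over $P$ sweeps.
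\end{abstract}

{\small\noindent{\bfseries 2010 Mathematics Subject Classification:} Primary 47H09, 47H10, 53C23. Secondary 90C25, 49M27, 20F65.}

\section{Motivation}

Let $(G,d)$ be a Hadamard space and let $f_1,\dots,f_m:G\to(-\infty,+\infty]$ be proper, lsc and convex. Splitting methods for
\[
 \argmin_{x\in G}\ \sum_{j=1}^m f_j(x)
\]
use the mappings $\prox_{f_j,\lambda}(x)=\argmin_y\{f_j(y)+d(x,y)^2/(2\lambda)\}$ one at a time. With fixed $\lambda_j>0$ and $\tau_j\in(0,1]$, one iterates the \emph{sweep}
\begin{equation}\label{e:T}
 T=S_m\circ\cdots\circ S_1,\qquad S_j=(1-\tau_j)\Id\oplus\,\tau_j\prox_{f_j,\lambda_j}.
\end{equation}
The problem is \emph{inconsistent} if the $f_j$ have no common minimizer. Means and medians in the tree space of Billera, Holmes and Vogtmann \cite{BHV} are of this kind, and Ba\v{c}\'ak \cite{Bacak14} computes them with vanishing steps. Luke and Mirhashemi \cite{LM} propose to keep the steps constant, accept a bias in the fixed points, and obtain rates of convergence in return.

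In a Hilbert space, inconsistency does not prevent convergence. A composition of projectors even satisfies $d(T^kx,T^{k+1}x)\to0$ when it has no fixed point \cite{Bauschke03}, and it does so at a polynomial rate \cite{Kohlenbach19}. In Hadamard spaces there are convergence theorems for consistent problems and for two functions \cite{ALN,Banert,BLL}. Ba\v{c}\'ak \cite{Bacak23} asked whether the theorem of \cite{Bauschke03} extends as well. Lytchak and Petrunin \cite{LP} showed that it does not: three projectors in a product of two tripods can reverse a segment. In another Hadamard space they made three projectors rotate a disc through an arbitrary angle, so that passing to a power of $T$ does not help.

The simplest median problem shows the same effect. Take three rays glued at their origins, a point $a_j$ on the $j$th ray at distance at least $\lambda$ from the origin, and $f_j=d(\cdot,a_j)$, $\lambda_j=\lambda$, $\tau_j=1$. The point at distance $s\in[0,\lambda]$ on the third ray goes to $\lambda-s$ on the first, to $s$ on the second, and to $\lambda-s$ on the third. On this segment $T$ is a reflection. It has a fixed point and obeys the error bound $d(x,\Fix T)\le\frac12d(x,Tx)$, but only the constant orbit converges. Hence \cite[Corollary 3.4(ii)]{LM}, which asserts that $T$ is $\alpha$-firmly nonexpansive, does not hold in all Hadamard spaces. The proof of \cite[Lemma 4.7]{LM} takes for granted that if a chain of parallel displacements returns one end of a segment to its place, then it returns the other end too. In general such a chain has holonomy.

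These examples leave open what the iteration \eqref{e:T} does in tree space, and whether any rate can be guaranteed there for inconsistent problems with arbitrary convex functions.

\subsection{Contribution and Outline}
We answer both questions for CAT(0) cube complexes of finite dimension. Theorem \ref{t:main} shows that Ba\v{c}\'ak's question has a positive answer in these spaces, with a polynomial rate, once $T$ is replaced by a power that depends only on the dimension. No error bound, smoothness or restriction on the steps is needed. Corollary \ref{c:rates} gives rates for the iterates of the kind sought in \cite{LM}, when $T$ has a fixed point. For locally finite complexes it also identifies a class of functions for which the required error bound is automatic, as requested in \cite[Section 6]{LM}. Theorem \ref{t:tree} shows that the power and the list of periods are sharp.

Periodic limits are familiar for mappings that are nonexpansive in a polyhedral norm \cite{AK,LN}. That theory does not apply here, because the metric is Euclidean on each cube and a nonexpansive mapping may rotate a disc through any angle. As in \cite{LP}, we look at a convex set carried around a closed loop. The new facts are that in a cube complex the convex hull of an orbit carried in this way is flat, and that the holonomy permutes at most $n$ linear forms on it up to sign.

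Section \ref{s:fund} collects the background and Section \ref{s:main} states the results. The proofs are in Section \ref{s:proofs}, and Section \ref{s:appl} treats tree space and other orthant spaces.

\section{Fundamentals}\label{s:fund}

\subsection{Hadamard Spaces and Cube Complexes}
General references are \cite{BH,BacakBook}. Geodesics have constant speed, and $x\oplus_\sigma y$ stands for $(1-\sigma)x\oplus\sigma y$. The function $t\mapsto d(\gamma(t),\gamma'(t))$ is convex for any two geodesics, and
\begin{gather}
 d(z,x\oplus_\sigma y)^2\le(1-\sigma)d(z,x)^2+\sigma d(z,y)^2-\sigma(1-\sigma)d(x,y)^2,\label{e:cat}\\
 d(x,v)^2+d(y,u)^2-d(x,u)^2-d(y,v)^2\le2\,d(x,y)\,d(u,v).\label{e:cs}
\end{gather}
For $s,e\ge0$, inequality \eqref{e:cat} gives
\begin{equation}\label{e:near}
 d(z,x)\le\sigma s,\quad d(z,y)\le(1-\sigma)s,\quad d(x,y)\ge s-e
 \quad\Longrightarrow\quad d(z,x\oplus_\sigma y)\le\sqrt{se}.
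\end{equation}
A mapping from a convex subset of a Euclidean space to $G$ is \emph{affine} if it sends linearly parametrized segments to geodesics. We need the following form of the flat strip lemma.

\begin{lemma}[strips]\label{l:strip}
If $\gamma,\gamma':[0,1]\to G$ are geodesics and $d(\gamma(t),\gamma'(t))$ is constant, then $Q(\sigma,t)=\gamma(t)\oplus_\sigma\gamma'(t)$ is affine on $[0,1]^2$.
\end{lemma}
\begin{proof}
Call the constant $D$. Let $s\mapsto(\sigma_s,t_s)$ be a segment, and let $c$ be the geodesic joining the images of its ends. By convexity, $d(c(s),\gamma(t_s))\le\sigma_sD$ and $d(c(s),\gamma'(t_s))\le(1-\sigma_s)D$. Hence $c(s)=Q(\sigma_s,t_s)$.
\end{proof}

From now on $G$ is a CAT(0) complex of Euclidean unit cubes, of dimension at most $n$, where $n\ge1$. It is a Hadamard space. Each hyperplane $H$ of $G$ separates $G$ into two parts, and the cubes that meet $H$ form a convex subcomplex isometric to $H\times[0,1]$ \cite{Sageev}. Projection to the second factor, extended by $0$ and $1$ on the two sides, is a continuous function $h:G\to[0,1]$. We call it a \emph{coordinate}. It may be replaced by $1-h$ at will. On each cube, the nonconstant coordinates are the Euclidean coordinates of that cube. In particular, at any point at most $n$ coordinates lie in $(0,1)$.

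Write $[u]_p^q=\min\{q,\max\{p,u\}\}$ for the truncation of $u$ to $[p,q]$, and $[u]=[u]_0^1$.

\begin{lemma}[coordinates]\label{l:coord}\leavevmode
\begin{enumerate}[(i)]
\item Along a geodesic $\gamma$, each coordinate has the form $[\ell]$ with $\ell$ affine. The squared speed is $\sum_h((h\circ\gamma)')^2$ at all but finitely many times.
\item Coordinates are $1$-Lipschitz, and $d(x,y)\le\sum_h|h(x)-h(y)|\le\sqrt n\,d(x,y)$.
\item Any $q$ points with mutual distances at most $D$ lie in a convex subcomplex that is isomorphic to a subcomplex of $[0,1]^N$ with $N\le q(n+\sqrt nD)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A geodesic meets $H\times[0,1]$ in an interval. The coordinate is affine on that interval and locally constant off it. Also, a geodesic consists of finitely many straight segments in cubes. This gives (i), and (ii) follows by integration. For (iii), intersect all the sets $\{h=0\}$ and $\{h=1\}$ that contain the given points. At most $qn$ of the remaining coordinates lie in $(0,1)$ at one of the points, and by (ii) there are at most $q\sqrt nD$ others.
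\end{proof}

\subsection{Firmly Nonexpansive Mappings}
A mapping $S:G\to G$ is \emph{firmly nonexpansive} if
\begin{equation}\label{e:fne}
 t\mapsto d(x\oplus_tSx,\ y\oplus_tSy)\quad\text{is nonincreasing on }[0,1]\text{ for all }x,y\in G.
\end{equation}
Prox mappings of proper lsc convex functions have this property \cite{ALL}, and their fixed points are the minimizers. Restricting \eqref{e:fne} to $[0,\tau]$ shows that the relaxations in \eqref{e:T} have it too. If $Sc=c$, then $Sx$ is the point of the geodesic $[x,Sx]$ nearest to $c$, so
\begin{equation}\label{e:pyth}
 d(Sx,c)^2+d(x,Sx)^2\le d(x,c)^2.
\end{equation}
The fixed point set of any nonexpansive mapping is closed and convex.

\subsection{Semialgebraic Estimates}
Let $Y\subset[0,1]^N$ be a finite convex subcomplex. By Lemma \ref{l:coord}(i), the distance between two points of $Y$ is the least length of a chain of at most $2N+1$ segments, each contained in a cube. So $d$ and $(x,y,\sigma)\mapsto x\oplus_\sigma y$ are continuous and semialgebraic on $Y$. We use the {\L}ojasiewicz inequality in the following form.

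\begin{proposition}[Corollary 2.6.7 of \cite{BCR}]\label{p:loj}
Let $u$ and $v$ be continuous semialgebraic functions on a compact semialgebraic set. If $u$ vanishes wherever $v$ does, then $|u|\le C|v|^\beta$ for some $C,\beta>0$.
\end{proposition}

\section{Main Results}\label{s:main}
Let $\Pcal_n$ be the set of orders of $n\times n$ signed permutation matrices. It contains the divisors of its elements, and its least common multiple is
\[
 P=2\lcm(1,2,\dots,n).
\]
By Landau's theorem on orders of permutations \cite{Landau}, $\max\Pcal_n=\exp((1+o(1))\sqrt{n\log n})$. The \emph{cycle} through $y\in\Fix T$ is the closed polygon $y,\,S_1y,\,S_2S_1y,\dots,Ty$. The \emph{inductive mean} of $z_1,\dots,z_q$ is the point $\bar z_q$ given by $\bar z_1=z_1$ and $\bar z_i=\bar z_{i-1}\oplus_{1/i}z_i$.

\begin{theorem}[asymptotic periodicity]\label{t:main}
Let $G$ be a CAT(0) cube complex of dimension at most $n$. Let $T=S_m\circ\cdots\circ S_1$ with each $S_j$ firmly nonexpansive, for instance as in \eqref{e:T}, and let $x^k=T^kx^0$. For every $r>0$ there are $C,\beta>0$, depending only on $n$, $m$ and $r$, such that the following hold.
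\begin{enumerate}[(i)]
\item (rate without a cycle). If each $S_j$ has a fixed point within distance $r$ of $x^0$, then
\[ d(x^k,x^{k+P})\le Ck^{-\beta}\qquad(k\ge1). \]
\item (rate with a cycle). If $y\in\Fix T$, $d(x^0,y)\le r$, and the sides of the cycle through $y$ have length at most $r$, then
\[ d(x^k,x^{k+P})\le Ck^{-\beta}\,d(x^0,y)\qquad(k\ge1). \]
\item (periods). The least period of every periodic point of $T$ belongs to $\Pcal_n$.
\item (convergence). If $G$ is locally finite and $\Fix T\ne\emptyset$, then $d(x^k,T^kx^*)\to0$ for some $x^*\in\Fix T^P$. The inductive means of $x^k,\dots,x^{k+P-1}$ converge to a fixed point of $T$.
\end{enumerate}
\end{theorem}

Error bounds turn these estimates into rates for the iterates. The tripod shows that the residual cannot be measured over a single sweep. By a \emph{gauge} we mean a nondecreasing function $\Gcal:[0,\infty)\to[0,\infty)$ with $\Gcal(t)\to0$ as $t\to0$.

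\begin{corollary}[quantitative convergence of the iterates]\label{c:rates}
In the setting of Theorem \ref{t:main}, let $B$ be a closed ball centered at a fixed point of $T$, and let $x^0\in B$.
\begin{enumerate}[(i)]
\item (general gauges). If $d(x,\Fix T^P)\le\Gcal(d(x,T^Px))$ on $B$, then there are $x^*\in\Fix T^P$ and $C,\beta>0$ with $d(x^k,T^kx^*)\le2\,\Gcal(Ck^{-\beta})$ for $k\ge1$.
\item (semialgebraic functions). Let $G$ be locally finite and let $T$ be given by \eqref{e:T}, with each $f_j$ semialgebraic on each cube. Then the hypothesis of (i) holds with a power gauge, so the orbit converges to a periodic orbit at a polynomial rate.
\item (linear convergence). There is $\kappa$ with $d(x,\Fix T)\le\kappa\,d(x,T^Px)$ on $B$ if and only if there are $C>0$ and $q\in(0,1)$ with $d(T^kx,\Fix T)\le Cq^kd(x,\Fix T)$ for all $x\in B$ and all $k$. In that case $x^k$ converges $R$-linearly to a fixed point of $T$.
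\end{enumerate}
\end{corollary}

\begin{theorem}[tree space]\label{t:tree}
Let $G$ be the $n$-dimensional space of unrooted phylogenetic trees with $n+3$ leaves.
\begin{enumerate}[(i)]
\item There are $C,\beta>0$, depending only on $n$ and $m$, such that every mapping \eqref{e:T} with a fixed point satisfies $d(x^k,x^{k+P})\le Ck^{-\beta}d(x^0,\Fix T)$ for all $x^0$ and $k\ge1$.
\item Let $E$ be an $n\times n$ signed permutation matrix and let $\lambda>0$. There are a binary tree $y$ and finitely many compact convex sets $C_j$ such that \eqref{e:T}, with $f_j=d(\cdot,C_j)$, $\lambda_j=\lambda$ and $\tau_j=1$, satisfies $T(y+u)=y+Eu$ for all small $u\in\Rbb^n$.
\end{enumerate}
Thus, as $m$ and the functions vary, the least periods that occur are exactly the elements of $\Pcal_n$, and $P$ cannot be replaced by a smaller positive integer in Theorem \ref{t:main}.
\end{theorem}

\section{Proofs of the Main Results}\label{s:proofs}
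We first attach an invariant to affine mappings into $G$. We then show that an orbit segment which is carried exactly in parallel through one sweep spans a flat, and we use the invariant to find the holonomy. A stability estimate extends this to motions that are nearly parallel. Finally, the orbits in Theorem \ref{t:main} are shown to contain such motions.

\subsection{Frames of Affine Mappings}
Let $K$ be a convex polytope with nonempty interior in a Euclidean space, and let $Q:K\to G$ be affine. By Lemma \ref{l:coord}(iii), only finitely many coordinates are nonconstant on $Q(K)$. For each of them there is a unique affine function $\ell_h$ with
\begin{equation}\label{e:lh}
 h\circ Q=[\ell_h]\quad\text{on }K.
\end{equation}
Indeed, by Lemma \ref{l:coord}(i) the set $U=\{0<h\circ Q<1\}$ is nonempty and convex, and $h\circ Q$ is affine on it. Every segment in $K$ that starts in $U$ has an initial piece in $U$. So $h\circ Q|_U$ has a unique affine extension $\ell_h$, and \eqref{e:lh} holds along all such segments.

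The hyperplanes $\{\ell_h=0\}$ and $\{\ell_h=1\}$ are the \emph{walls}. An interior point of $K$ is \emph{generic} if it lies on no wall. For generic $u$ and a one-dimensional space $\Lambda$ of linear forms, define the quadratic form
\[
 B_\Lambda(u)=\sum\big\{(\mathrm d\ell_h)^2\ :\ 0<\ell_h(u)<1,\ \mathrm d\ell_h\in\Lambda\big\}.
\]

\begin{lemma}[frames]\label{l:frame}\leavevmode
\begin{enumerate}[(i)]
\item The forms $B_\Lambda$ do not depend on $u$. The nonzero ones are $\xi_1^2,\dots,\xi_\nu^2$ for pairwise nonproportional linear forms $\xi_i$, with $\nu\le n$, and
\[ d(Q(u),Q(u'))^2=\sum_{i=1}^\nu\xi_i(u-u')^2\qquad(u,u'\in K). \]
We call $\{\pm\xi_1,\dots,\pm\xi_\nu\}$ the \emph{frame} of $Q$.
\item If $Q:K\times[0,1]\to G$ is affine, then the mappings $Q(\cdot,t)$, $0\le t\le1$, all have the same frame.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The form $B=\sum_\Lambda B_\Lambda$ is locally constant on the generic points. For generic $u,u'$, compute the speed of the geodesic from $Q(u)$ to $Q(u')$ near its two ends. This gives
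\[ d(Q(u),Q(u'))^2=B(u)(u-u')=B(u')(u-u'). \]
Letting $u'$ vary in a small open set, we get $B(u)=B(u')$. Two generic points can be joined by a path that crosses one wall at a time. At a crossing, only the form $B_\Lambda$ with $\Lambda$ conormal to that wall can change. Since the sum is constant, it does not change either. At most $n$ coordinates contribute at a point, so $\nu\le n$. The distance formula extends to all of $K$ because $Q$ is continuous, by \eqref{e:lh} and Lemma \ref{l:coord}(ii).

(ii) Fix $t$. Choose an interior point $u$ of $K$ such that $\ell_h(u,t)\notin\{0,1\}$ whenever $\ell_h(\cdot,t)$ is nonconstant. For these $h$, the condition $0<\ell_h<1$ is the same at $(u,t)$ as at nearby generic points of $K\times[0,1]$. The other coordinates contribute nothing to $Q(\cdot,t)$. So the forms $B_\Lambda$ of $Q(\cdot,t)$ arise by restricting the forms $\xi_i^2$ of $Q$ to the directions of $K$ and adding those that become proportional. The result does not involve $t$.
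\end{proof}

By (i), the frame is unchanged when $Q$ is restricted to a polytope of full dimension.

\subsection{Parallel Motions}
Put $R=2P$ and $\rho=R+n+1$. We describe iterated convex combinations by \emph{words}. Let $\Omega_0=\{0,\dots,R\}$. Let $\Omega_{i+1}$ consist of $\Omega_i$ and all formal expressions $\omega\oplus_\sigma\omega'$ with $\omega,\omega'\in\Omega_i$ and $\sigma\in[0,1]$. A word evaluated on a tuple $a=(a_0,\dots,a_R)\in G^{R+1}$ gives a point $\omega(a)$. Since balls are convex, these points form a set with the same diameter as $a$. A word evaluated on the vertices of the standard simplex $\Delta\subset\Rbb^{R+1}$ gives its \emph{weight}. Every point of $\Delta$ is the weight of a word in $\Omega_R$.

For tuples $a,b$ put $\gamma_\omega(t)=\omega(a)\oplus_t\omega(b)$ and define the \emph{discrepancy}
\[
 V(a,b)=\max_{\omega,\omega'\in\Omega_\rho,\ t\in[0,1]}\big|d(\gamma_\omega(t),\gamma_{\omega'}(t))-d(\omega(a),\omega'(a))\big|.
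\]
It plays the role of the transport discrepancy of \cite{BLL,LM}. The depth is bounded so that $V$ is semialgebraic on finite convex subcomplexes.

\emph{In this subsection we assume $V(a,b)=0$.} By Lemma \ref{l:strip}, the mapping $Q_{\omega,\omega'}(\sigma,t)=\gamma_\omega(t)\oplus_\sigma\gamma_{\omega'}(t)$ is affine for $\omega,\omega'\in\Omega_\rho$. In particular $Q_{\omega,\omega'}(\sigma,\cdot)=\gamma_{\omega\oplus_\sigma\omega'}$, since both are geodesics with the same ends.

A coordinate $g$ \emph{moves at} $\omega\in\Omega_{R+1}$ if $g\circ\gamma_\omega$ is nonconstant. Only finitely many coordinates move at some word. Let $g$ move at $\omega$, and orient it so that $g\circ\gamma_\omega$ is nondecreasing. By \eqref{e:lh} there are unique numbers $v_g>0$, $\varphi_g(\omega)$ and $s_{\omega,g}(\omega')$ with
\begin{equation}\label{e:lag}
 g(Q_{\omega,\omega'}(\sigma,t))=\big[v_g\big(t+\varphi_g(\omega)+\sigma s_{\omega,g}(\omega')\big)\big]\qquad(\omega'\in\Omega_\rho).
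\end{equation}
We call $s_{\omega,g}$ the \emph{lag}. Taking $\sigma=1$ shows that the orientation and the speed $v_g$ are the same at all words where $g$ moves. It also shows that, for every $\omega'\in\Omega_{R+1}$,
\begin{equation}\label{e:phase}
 g(\gamma_{\omega'}(t))=\big[v_g(t+\varphi_g(\omega'))\big],\qquad\text{where}\quad
 \varphi_g(\omega')=\big[\varphi_g(\omega)+s_{\omega,g}(\omega')\big]_{-1}^{1/v_g}.
\end{equation}
The first identity determines $\varphi_g(\omega')$ in $[-1,1/v_g]$. So the function $\varphi_g$ does not depend on the choice of $\omega$.

The next lemma says that when a coordinate stops, another one takes over with the same lags.

\begin{lemma}[successors]\label{l:succ}
Let $\omega\in\Omega_{R+1}$ and $t_0\in(0,1)$, and let $g\circ\gamma_\omega$ be strictly increasing just before $t_0$. Then there is a coordinate $g'$ such that $g'\circ\gamma_\omega$ is strictly increasing just after $t_0$ and $s_{\omega,g'}=s_{\omega,g}$ on $\Omega_{R+1}$.
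\end{lemma}
\begin{proof}
Choose $t_1\in(t_0,1)$ such that no coordinate along $\gamma_\omega$ has a break point in $(t_0,t_1]$. Let $g_1,\dots,g_q$ be the coordinates that increase strictly on this interval, so $q\le n$.

We first show that, for each $\omega'\in\Omega_\rho$,
\begin{equation}\label{e:some}
 s_{\omega,g}(\omega')\in\{s_{\omega,g_1}(\omega'),\dots,s_{\omega,g_q}(\omega')\}.
\end{equation}
Apply Lemma \ref{l:frame}(i) to $Q_{\omega,\omega'}$ and the space $\Lambda$ spanned by $\mathrm dt+s_{\omega,g}(\omega')\,\mathrm d\sigma$. The coordinate $g$ shows that $B_\Lambda\ne0$. Hence some coordinate $h$ contributes to $B_\Lambda$ at a sequence of generic points tending to $(0,t_1)$. Then $\partial_t\ell_h\ne0$ and $\ell_h(0,t_1)\in[0,1]$. The values $0$ and $1$ are excluded because $t_1$ is not a break point. So $h$ is one of the $g_i$, which proves \eqref{e:some}.

Suppose that for each $i$ there is $\omega_i\in\Omega_{R+1}$ with $s_{\omega,g}(\omega_i)\ne s_{\omega,g_i}(\omega_i)$. Let $h\in\{g,g_1,\dots,g_q\}$. By \eqref{e:lag}, $s_{\omega,h}(\omega\oplus_\epsilon\omega_i)=\epsilon\,s_{\omega,h}(\omega_i)$. Fix a time $t$ with $0<h(\gamma_\omega(t))<1$. If two words $\omega',\omega''\in\Omega_{\rho-1}$ have sufficiently small lags, then $h$ lies in $(0,1)$ at both ends of the geodesic $Q_{\omega',\omega''}(\cdot,t)$. It is therefore affine along this geodesic, and \eqref{e:lag} gives
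\[ s_{\omega,h}(\omega'\oplus_\sigma\omega'')=(1-\sigma)s_{\omega,h}(\omega')+\sigma s_{\omega,h}(\omega''). \]
For small $\epsilon>0$ and a probability vector $(\pi_1,\dots,\pi_q)$, combine the words $\omega\oplus_\epsilon\omega_l$ one after another with weights $\pi_l$. The resulting word $\omega^*$ lies in $\Omega_{R+q+1}\subset\Omega_\rho$, and
\[ (s_{\omega,g}-s_{\omega,g_i})(\omega^*)=\epsilon\sum_l\pi_l\,(s_{\omega,g}-s_{\omega,g_i})(\omega_l). \]
For each $i$ the right side is a nonzero linear form in $\pi$. Some $\pi$ makes all $q$ forms nonzero, and this contradicts \eqref{e:some}.
\end{proof}

\begin{proposition}[moving coordinates]\label{p:moving}
If a coordinate $h$ moves at some word of $\Omega_{R+1}$, then for $\omega\in\Omega_{R+1}$ the value $h(\omega(a))$ depends only on the weight of $\omega$.
\end{proposition}
\begin{proof}
Call $\varphi:\Omega_{R+1}\to[p,q]$ a \emph{ramp} with bounds $p,q$ if the following holds for all $\omega,\omega'\in\Omega_R$: the function $\sigma\mapsto\varphi(\omega\oplus_\sigma\omega')$ has the form $[\ell]_p^q$ with $\ell$ affine, and its end values are $\varphi(\omega)$ and $\varphi(\omega')$. By induction on the depth, the values of a ramp form an interval. For the same reason, a ramp that attains neither bound is an affine function of the weight.

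For each moving coordinate $g$, the function $\varphi_g$ is a ramp with bounds $-1,1/v_g$. If $g$ moves at some word $\omega\oplus_\sigma\omega'$, this follows from \eqref{e:lh} for $Q_{\omega,\omega'}$. Otherwise $g\circ Q_{\omega,\omega'}$ takes only the values $0$ and $1$, by \eqref{e:phase}, and is constant.

We start from $\varphi_h$, which takes a value strictly between its bounds, and enlarge the bounds until neither is attained. Say that a ramp $\varphi$ with bounds $p,q$, where $q-p>1$, \emph{ends with} $g$ if
\[ [\varphi]_{q-1}^q=[\varphi_g+q-1/v_g]_{q-1}^q. \]
The ramp $\varphi_h$ ends with $h$.

Suppose that the current ramp $\varphi$ ends with $g$ and attains $q$. Then $\varphi(\omega)=q-t_0$ for some word $\omega$ and some $t_0\in(0,1)$. So $\varphi_g(\omega)=1/v_g-t_0$, and $g\circ\gamma_\omega$ reaches $1$ at time $t_0$. Take $g'$ from Lemma \ref{l:succ} and put
\[ \chi=\varphi_{g'}+\varphi(\omega)-\varphi_{g'}(\omega). \]
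Since $0\le t_0+\varphi_{g'}(\omega)<1/v_{g'}$, the ramp $\chi$ has lower bound at most $q-1$ and upper bound $q'>q$. By \eqref{e:phase} and the equality of the lags,
\begin{equation}\label{e:overlap}
 [\varphi]_{q-1}^q=[\varphi(\omega)+s_{\omega,g}]_{q-1}^q=[\chi]_{q-1}^q.
\end{equation}
We claim that $\varphi'=\varphi+\max\{\chi-q,0\}$ is a ramp with bounds $p,q'$. Along a segment of words, $\varphi$ and $\chi$ are truncations of affine functions $\ell_1$ and $\ell_2$. If the function \eqref{e:overlap} takes a value in $(q-1,q)$ there, then $\ell_1=\ell_2$ on an interval, hence everywhere, and $\varphi'=[\ell_1]_p^{q'}$. If it is identically $q-1$, then again $\varphi'=[\ell_1]_p^{q'}$. If it is identically $q$, then $\varphi'=[\ell_2]_p^{q'}$. This proves the claim. Moreover $[\varphi']_p^q=\varphi$, and $\varphi'$ ends with $g'$.

No later ramp can end with $g$. Indeed, it keeps the value $q-t_0$ at $\omega$, whereas ending with $g$ would force the value $q''-t_0$, where $q''>q$ is its upper bound. So after finitely many extensions the upper bound is not attained.

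The lower bound is treated in the same way after replacing $t$ by $1-t$, each $g$ by $1-g$, and $\varphi$ by $-\varphi$. This turns $\varphi_g$ into $1/v_g-1-\varphi_g$, and the reversed ramp ends with $1-h$. We obtain an affine function of the weight whose truncation is $\varphi_h$. Since $h(\omega(a))=[v_h\varphi_h(\omega)]$, the proof is complete.
\end{proof}

\subsection{Closed Loops}
A \emph{loop with $m$ sides} is a sequence of tuples $a^0,\dots,a^m\in G^{R+1}$ such that $a^m_k=a^0_{k+1}$ for $0\le k<R$. For example, $R+1$ consecutive iterates followed through one sweep form a loop. The \emph{discrepancy} and the \emph{defect} of a loop are
\[
 V=\max_jV(a^{j-1},a^j),\qquad \Gamma=\big|2\,d(a^0_0,a^0_P)-d(a^0_0,a^0_{2P})\big|.
\]

\begin{proposition}[finite holonomy]\label{p:exact}
For a loop with $V=0$ there are a Euclidean polytope $K=\conv\{p_0,\dots,p_R\}$, an isometric embedding $\iota:K\to G$ with $\iota(p_k)=a^0_k$, and a Euclidean isometry $E$ with $p_k=E^kp_0$, such that $E^q$ is a translation for some $q\in\Pcal_n$. In particular $\Gamma=0$.
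\end{proposition}
\begin{proof}
\emph{The convex hull is flat.} We show that for every coordinate $h$ and $\omega\in\Omega_{R+1}$, the value $h(\omega(a^0))$ depends only on the weight of $\omega$. If $h$ moves on none of the sides, then $h(a^0_k)=h(a^m_k)=h(a^0_{k+1})$ for $k<R$. So $h$ is constant on the convex hull of $a^0$. Otherwise let the $j$th side be the first on which $h$ moves. Then $h(\omega(a^0))=h(\omega(a^{j-1}))$, and Proposition \ref{p:moving} applies.

Coordinates separate points, so $\omega(a^0)$ depends only on the weight. The resulting mapping $\Delta\to G$ is affine, because every weight is represented in $\Omega_R$. By the distance formula of Lemma \ref{l:frame}(i), its image is an isometric copy $\iota(K)$ of a polytope $K=\conv\{p_0,\dots,p_R\}$ with nonempty interior in $\Rbb^e$, where $e\le n$. We may assume $e\ge1$.

\emph{The frame is conserved.} Distances between words are the same for all the tuples. So there are isometric embeddings $\iota_j:K\to G$ with $\iota_j(p_k)=a^j_k$ and $\iota_0=\iota$. The mapping $(p,t)\mapsto\iota_{j-1}(p)\oplus_t\iota_j(p)$ is affine, since over each segment of $K$ it is one of the mappings $Q_{\omega,\omega'}$. By Lemma \ref{l:frame}(ii), $\iota_m$ and $\iota$ have the same frame $\{\pm\xi_1,\dots,\pm\xi_\nu\}$.

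\emph{The shift permutes the frame.} For $k,l<R$ we have $|p_{k+1}-p_{l+1}|=d(a^m_k,a^m_l)=|p_k-p_l|$. So some isometry $E$ of $\Rbb^e$ satisfies $Ep_k=p_{k+1}$ for $k<R$. The affine spans of $\{p_0,\dots,p_k\}$ grow strictly until they are invariant under $E$. As $R>n$, the polytope $K'=\conv\{p_0,\dots,p_{R-1}\}$ has full dimension. On $K'$ the affine mappings $\iota_m$ and $\iota\circ E$ coincide, because they agree at $p_0,\dots,p_{R-1}$. Therefore the linear part of $E$ permutes $\xi_1,\dots,\xi_\nu$ up to sign. Let $q\in\Pcal_n$ be the order of this signed permutation. The $\xi_i$ span the dual space, since their squares add up to the squared norm. So $E^q$ is a translation, and so is $E^P$.
\end{proof}

The next estimate is uniform as the tuples shrink while the sides stay long. This uniformity produces the factor $d(x^0,y)$ in Theorem \ref{t:main}(ii).

\begin{proposition}[stability]\label{p:stable}
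There are $C,\beta>0$, depending only on $n$, $m$ and $D$, with the following property. If a loop with $m$ sides has $d(a^{j-1}_0,a^j_0)\le D$ for all $j$, and its tuples have diameter at most $\delta\in(0,D]$, then
\[ \Gamma\le C\delta\,(V/\delta)^\beta. \]
\end{proposition}
\begin{proof}
\emph{A fixed scale.} By Lemma \ref{l:coord}(iii), the loop lies in a convex subcomplex $Y$ belonging to a finite list of isomorphism types. The loops in $Y$ form a compact semialgebraic set. On it, $V$ and $\Gamma$ are continuous and semialgebraic, because $\Omega_\rho$ is a finite union of cubes of parameters. Propositions \ref{p:exact} and \ref{p:loj} give
\begin{equation}\label{e:fixed}
 \Gamma\le CV^\beta,
\end{equation}
with constants depending only on $n,m,D$. This settles the case $\delta\ge1/8$. For $\delta<1/8$ we magnify the loop and apply \eqref{e:fixed} to the result. Note that $V\le\delta$, so the exponent in the assertion may always be decreased.

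\emph{Subdivision.} Put $\epsilon=2\delta$. Let $c$ be the closed geodesic polygon with vertices $a^0_0,a^1_0,\dots,a^{m-1}_0,a^0_0$. On each side, every $\gamma_\omega(t)$ is within $\epsilon$ of $c(t)$. Cut each side at the times when a coordinate that is nonconstant on that side of $c$ equals $2\epsilon$ or $1-2\epsilon$. By Lemma \ref{l:coord}, the number of cuts is bounded in terms of $n,m,D$.

At a cut time $t$, insert the tuple $b=(\gamma_0(t),\dots,\gamma_R(t))$. For $\omega,\omega'\in\Omega_{\rho-1}$, convexity shows that $\gamma_{\omega\oplus_\sigma\omega'}(t)$ satisfies the hypothesis of \eqref{e:near} relative to $\gamma_\omega(t)$ and $\gamma_{\omega'}(t)$, with some $s\le2\delta$ and $e=2V$. By induction on the depth, $d(\omega(b),\gamma_\omega(t))\le2\rho\sqrt{\delta V}$ for all $\omega\in\Omega_\rho$. Hence the subdivided loop has discrepancy
\[ V'\le(2+8\rho)\sqrt{\delta V}. \]

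\emph{Magnification.} Define a continuous function $\zeta:[0,1]\to[0,1]$ by $\zeta(u)=u/(4\epsilon)$ on $[0,2\epsilon]$, $\zeta=1/2$ on $[2\epsilon,1-2\epsilon]$, and $\zeta(1-u)=1-\zeta(u)$. For $p$ on $c$ and $d(x,p)\le\epsilon$, let $M_p(x)$ be the point with coordinates
\[ h(M_p(x))=\zeta(h(p))+\frac{h(x)-h(p)}{4\epsilon}. \]
To see that this point exists, consider one piece of the subdivided polygon. Let $F$ be the set of coordinates that stay in $[2\epsilon,1-2\epsilon]$ along it. Orient the other coordinates so that they stay in $[0,2\epsilon]$. Setting these others to zero gives a cube with coordinates $F$. The union of the cubes containing it is a product $[0,1]^F\times O$, where $O$ is a union of cubes with a common vertex.

The set where $\epsilon\le h\le1-\epsilon$ for $h\in F$, and $h\le3\epsilon$ for $h\notin F$, lies in this product. It is convex, by Lemma \ref{l:coord}(i), and it contains the $\epsilon$-neighborhood of the piece. On it, the formula for $M_p$ reads
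\[ M_p(u,w)=\Big(\big(\tfrac12,\dots,\tfrac12\big)+\frac{u-u(p)}{4\epsilon},\ \frac{w}{4\epsilon}\Big). \]
For $d(x,p)\le\epsilon$, the first component has entries in $[\frac14,\frac34]$ and the second has entries at most $\frac34$. These conditions again define a convex subset of $G$. So $M_p$ is well defined on the $\epsilon$-ball about $p$ and multiplies distances by $1/(4\epsilon)$. In particular it commutes with words. Moreover $u(c(t))$ is affine along the piece. Hence $M_{c(t)}(\gamma(t))$ is a geodesic whenever $\gamma$ is a geodesic with $d(\gamma(t),c(t))\le\epsilon$.

Apply $M_{c(t)}$ to the tuple at each vertex $t$ of the subdivided loop. Since $c$ is closed, the first and last tuples are magnified by the same mapping. The result is therefore a loop. It has discrepancy $V'/(4\epsilon)$ and defect $\Gamma/(4\epsilon)$, and any two consecutive tuples lie in a set of diameter at most $2\sqrt n$. By \eqref{e:fixed}, $\Gamma/(8\delta)\le C(V/\delta)^{\beta/2}$.
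\end{proof}

\subsection{Nearly Parallel Sweeps}
Let $T$ and $x^k$ be as in Theorem \ref{t:main}. The \emph{energy} of the sweep from $x^k$ to $x^{k+1}$ is the sum of the squared lengths of its $m$ steps.

\begin{proposition}[decay of the residual]\label{p:rate}
Let $0\le A\le D$. Suppose that for all $k\ge1$ we have $d(x^0,x^k)\le A\sqrt k$, and the first $k$ sweeps have mean energy at most $D^2$. Then $d(x^k,x^{k+P})\le CAk^{-\beta}$ for $k\ge1$, where $C,\beta>0$ depend only on $n,m,D$.
\end{proposition}
\begin{proof}
The constants $C$ and $\beta\in(0,1]$ may change from line to line. Assume $A>0$ and put $\delta=RA$. All tuples $(x^k,\dots,x^{k+R})$ have diameter at most $\delta$. Fix an integer $N\ge2$.

\emph{Step 1: a sweep with small loss.} For a window $I=[k,k+L]$, put $a=(x^k,\dots,x^{k+R})$ and define the \emph{loss} at depth $i$ by
\[ e_i(I)=\max_{\omega,\omega'\in\Omega_i}\big\{d(\omega(a),\omega'(a))-d(T^L\omega(a),T^L\omega'(a))\big\}. \]
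Let $S$ be the composition of an initial string of the $mL$ factors of $T^L$. It is nonexpansive, and it shortens these distances by at most $e_i(I)$. Induction with \eqref{e:near} gives
\begin{equation}\label{e:equiv}
 d(S\omega(a),\omega(Sa))\le(i+1)\sqrt{\delta\,e_i(I)}\qquad(\omega\in\Omega_{i+1}).
\end{equation}

We choose windows $[0,N^{\rho+1}]\supset I_0\supset\dots\supset I_\rho$, each of which is one of $N$ equal parts of its predecessor. We use the following selection. Take $q$ points with mutual distances at most $\delta$, and follow their $T$-orbits through a window. The sum of their pairwise distances is nonincreasing and at most $q^2\delta$. By Markov's inequality, there is a part of the window on which this sum drops by at most $3q^2\delta/N$, and on which the mean energy is at most three times that of the window.

Applied to $x^0,\dots,x^R$, the selection gives $I_0$ with $e_0(I_0)\le C\delta/N$. Suppose that $I_i$ has been chosen, with initial tuple $a$. A word in $\Omega_{i+1}$ has at most $M=2^\rho$ parameters. Rounding them to a grid of mesh at most $\eta$ leaves at most $C\eta^{-M}$ words. It moves each evaluation on a tuple of diameter at most $\delta$ by at most $\rho\eta\delta$. Apply the selection to the rounded words evaluated on $a$, and call the selected part $I_{i+1}$. By \eqref{e:equiv},
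\[ e_{i+1}(I_{i+1})\le C\big(\delta\eta^{-2M}/N+\delta\eta+\sqrt{\delta\,e_i(I_i)}\big). \]
With $\eta=N^{-1/(2M+1)}$ we obtain $e_\rho(I_\rho)\le C\delta N^{-\beta}$. The window $I_\rho=[k_*,k_*+1]$ is a single sweep, of energy at most $3^{\rho+1}D^2$.

\emph{Step 2: its defect is small.} The tuples $a^0=(x^{k_*},\dots,x^{k_*+R})$ and $a^j=S_ja^{j-1}$ form a loop. Let $\omega,\omega'\in\Omega_\rho$, and let $u,u'$ be the images of $\omega(a^0),\omega'(a^0)$ under $S_{j-1}\circ\cdots\circ S_1$. By \eqref{e:fne}, the function $d(u\oplus_tS_ju,\,u'\oplus_tS_ju')$ varies by at most $e_\rho(I_\rho)$. By \eqref{e:equiv}, the ends of these geodesics are within $C\sqrt{\delta e_\rho(I_\rho)}$ of the same words evaluated on $a^{j-1}$ and $a^j$. So $V\le C\delta N^{-\beta}$, and Proposition \ref{p:stable} yields
\begin{equation}\label{e:defect}
 2\,d(x^{k_*},x^{k_*+P})-d(x^{k_*},x^{k_*+2P})\le C\delta N^{-\beta}.
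\end{equation}

\emph{Step 3: there is no drift.} Points that are nearly equally spaced on a geodesic escape at a linear rate unless the spacing is small; compare \cite{RS}. Write $I_0=[k_0,k_0+N^\rho]$ and $b=d(x^{k_0},x^{k_0+P})\le\delta$. The sequences $d(x^k,x^{k+P})$ and $d(x^k,x^{k+2P})$ are nonincreasing, and they drop by at most $C\delta/N$ on $I_0$. So \eqref{e:defect} gives $d(x^k,x^{k+2P})\ge2b-C\delta N^{-\beta}$ for all $k\in I_0$. By \eqref{e:near}, with a smaller $\beta$, the point $x^{k+P}$ is within $C\delta N^{-\beta}$ of the midpoint of $x^k$ and $x^{k+2P}$.

The numbers $u_i=d(x^{k_0},x^{k_0+iP})$ therefore satisfy $u_0=0$, $u_1=b$, and $u_{i+1}-2u_i+u_{i-1}\ge-C\delta N^{-\beta}$ as long as $iP\le N^\rho$. For $1\le L\le N$ it follows that
\[ Lb-CL^2\delta N^{-\beta}\le u_L\le d(x^0,x^{LP})\le A\sqrt{LP}. \]
The choice $L=\lfloor N^{\beta/2}\rfloor$ gives $b\le CAN^{-\beta/4}$. Finally, $d(x^k,x^{k+P})\le b$ for $k\ge N^{\rho+1}$, and $d(x^k,x^{k+P})\le PA$ for all $k$.
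\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem \ref{t:main}]
Put $D=3r\sqrt m$.

Part (i). Let $S_jc=c$ with $d(c,x^0)\le r$. For $z\in G$ put $z_+=S_jz$ and $s=d(z,z_+)$. By \eqref{e:cs} and \eqref{e:pyth},
\[ d(z_+,x^0)^2-d(z,x^0)^2\le d(z_+,c)^2-d(z,c)^2+2rs\le-s^2+2rs\le-\tfrac12s^2+2r^2. \]
Summing over the first $km$ steps shows that $d(x^0,x^k)^2\le2mr^2k$ and that the mean energy is at most $4mr^2$. Apply Proposition \ref{p:rate}.

Part (ii). Every intermediate iterate is within $d(x^0,y)$ of the corresponding vertex of the cycle. So all steps have length at most $3r$, and Proposition \ref{p:rate} applies with $A=2d(x^0,y)$.

Part (iii). Let $T^lx^0=x^0$. The convex set $\Fix T^l$ contains the orbit. No factor of $T^l$ can shorten a distance along the orbits of two of its points. So the partial sweeps are isometric on it and commute with words. By \eqref{e:fne}, the loop generated by $(x^0,\dots,x^R)$ has $V=0$. Proposition \ref{p:exact} gives $q\in\Pcal_n$ such that $x^q$ is the midpoint of $x^0$ and $x^{2q}$. Since $T$ is isometric on $\Fix T^l$, each $x^{k+q}$ is the midpoint of $x^k$ and $x^{k+2q}$. The sequence $i\mapsto d(x^0,x^{iq})$ is then convex, bounded, and zero at $i=0$, so it vanishes. The least period divides $q$.

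Part (iv). Let $F=\Fix T^P$. The orbit is bounded and closed balls are compact, so (ii) implies $d(x^k,F)\to0$. The mapping $T$ is a bijective isometry of $F$. Choose $y_k\in F$ with $d(x^k,T^ky_k)=d(x^k,F)$. For $l\ge k$,
\[ d(y_k,y_l)=d(T^ly_k,T^ly_l)\le d(x^k,F)+d(x^l,F). \]
Hence $y_k$ converges to some $x^*\in F$, and
\begin{equation}\label{e:track}
 d(x^k,T^kx^*)\le2\,d(x^k,F).
\end{equation}
Let $\bar x$ be the inductive mean of $x^*,\dots,T^{P-1}x^*$. As in part (iii), Proposition \ref{p:exact} shows that these points span a Euclidean polytope, so $\bar x$ is their centroid. The mapping $T$ is isometric on the polytope and shifts the points cyclically, so $T\bar x=\bar x$. For every $k$, the inductive mean of $T^kx^*,\dots,T^{k+P-1}x^*$ is again $\bar x$. The last claim now follows from \eqref{e:track} and convexity of the metric.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rates}]
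The ball $B$ is invariant under $T$. The derivation of \eqref{e:track} from $d(x^k,F)\to0$ does not use local finiteness, and it applies equally to $F=\Fix T$. Part (i) therefore follows from Theorem \ref{t:main}(ii).

Part (ii). All points that arise in evaluating $T^P$ on $B$ lie in a bounded set, hence in a finite convex subcomplex. So $T^P$ is semialgebraic on the compact semialgebraic set $B$. Apply Proposition \ref{p:loj} to $d(x,B\cap\Fix T^P)$ and $d(x,T^Px)$. The Euclidean version of this observation is in \cite{BLT}.

Part (iii). For $x\in B$, the nearest fixed point lies in $B$, and the cycles through points of $B$ have uniformly bounded sides. The error bound and Theorem \ref{t:main}(ii) give $d(T^kx,\Fix T)\le\kappa Ck^{-\beta}d(x,\Fix T)$ on $B$. For some $k$ the factor is at most $\frac12$. Iteration gives linear decay, and \eqref{e:track} gives $R$-linear convergence. Conversely, if $T^{lP}$ at least halves the distance to $\Fix T$ on $B$, then $\frac12d(x,\Fix T)\le d(x,T^{lP}x)\le l\,d(x,T^Px)$.
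\end{proof}

\section{Applications}\label{s:appl}
The \emph{orthant space} of a finite graph with vertex set $W$ consists of the vectors in $[0,\infty)^W$ whose support is a clique, with the length metric. Subdivided into unit cubes, it is a locally finite CAT(0) cube complex, by Gromov's link condition \cite{BH}. Tree space is the orthant space of the compatibility graph of the interior edges \cite{BHV}.

Our examples are built from local translations. Let $U$ be an open convex subset of $\Rbb^l$ that is isometrically embedded in $G$. Let $p,p'\in U$ and $\lambda=|p-p'|>0$. Let $C\subset U$ be a small closed $(l-1)$-disc, orthogonal to the line from $p$ through $p'$ and centered on that line slightly beyond $p'$. The mapping $\prox_{d(\cdot,C),\lambda}$ moves each $x$ with $d(x,C)\ge\lambda$ by the distance $\lambda$ towards its nearest point in $C$. Hence
\begin{equation}\label{e:transl}
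 \prox_{d(\cdot,C),\lambda}(p+u)=p'+u\quad\text{for all small }u\in\Rbb^l.
\end{equation}

\subsection{Phylogenetic Trees}
\begin{proof}[Proof of Theorem \ref{t:tree}]
Part (i). Dilations of an orthant space conjugate firmly nonexpansive mappings to firmly nonexpansive mappings. So we may rescale until Theorem \ref{t:main}(ii) applies with $r=1$ to the fixed point nearest to $x^0$.

Part (ii). For a maximal orthant $O$, let $y_O\in O$ be the tree whose interior edges all have length $\lambda/2$. Suppose that $O'$ arises from $O$ by replacing an edge $e$ with an edge $e'$. The function $x_e-x_{e'}$, together with the $n-1$ common edge lengths, defines a $1$-Lipschitz mapping $G\to\Rbb^n$. It identifies $O\cup O'$ isometrically with $\Rbb\times[0,\infty)^{n-1}$. By \eqref{e:transl}, one prox step with parameter $\lambda$ sends $y_O+u$ to $y_{O'}+u'$, where $u'_{e'}=-u_e$ and the other entries are unchanged.

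A closed sequence of such replacements therefore acts near $y_O$ by a signed permutation. The signed permutations obtained in this way form a group, a signed version of the group of projectivities in \cite{Joswig}. Let $O$ be the orthant of a caterpillar tree, whose interior edges $e_1,\dots,e_n$ form a path.

Each facet of $O$ lies in three maximal orthants. Passing around them changes the sign of one entry three times. So the group contains all sign changes.

Contracting $e_i$ and $e_{i+1}$ creates a vertex of degree five. Its planar resolutions form a cycle
\[ (e_i,e_{i+1})\to(e',e_{i+1})\to(e',e'')\to(e''',e'')\to(e''',e_i)\to(e_{i+1},e_i), \]
which interchanges the entries $i$ and $i+1$ up to sign. Together with the sign changes, these elements generate all signed permutations.

Finally, if a small $u$ lies outside finitely many proper subspaces, then the least period of $y+u$ is the order of $E$. The last assertions follow from this and Theorem \ref{t:main}(iii).
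\end{proof}

\subsection{Three Functions}
The construction above uses many functions. In general orthant spaces, three functions already produce periods that are superpolynomial in the dimension.

\begin{proposition}[long periods for $m=3$]
For each permutation $\pi$ of $l$ letters there are an orthant space of dimension at most $3l/2$, three compact convex sets $C_j$ and step sizes $\lambda_j$ with the following property. The mapping \eqref{e:T}, with $f_j=d(\cdot,C_j)$ and $\tau_j=1$, has a periodic point whose least period is a multiple of the order of $\pi$.
\end{proposition}
\begin{proof}
Let $W$ consist of the three layers $W_j=\{1,\dots,l\}\times\{j\}$, $j=0,1,2$. Define $v\mapsto v^+$ by $(i,0)\mapsto(i,1)\mapsto(i,2)\mapsto(\pi(i),0)$. Choose numbers $y_v>0$ such that the times $t_v=y_v/(y_v+y_{v^+})$ are distinct within each layer. Make each layer a clique. For $v,w$ in the same layer, join $v$ to $w^+$ exactly when $t_w<t_v$. Since $v$ and $v^+$ are never joined, a clique has at most $l$ vertices in any two layers. This gives the bound on the dimension.

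Fix $j$. The functions $z_v=x_v-x_{v^+}$, $v\in W_j$, define a $1$-Lipschitz mapping to $\Rbb^l$. It maps the vectors supported in $W_j\cup W_j^+$ bijectively onto
\[ Z=\{z:\ z_v>0>z_w\ \Longrightarrow\ t_w<t_v\}, \]
and it is isometric on each of their orthants. Its inverse therefore embeds every convex subset of $Z$ isometrically. On the segment $z_v(t)=(1-t)y_v-ty_{v^+}$, $0\le t\le1$, the entries change sign one at a time, in the order of the $t_v$. So this segment lies in the interior of $Z$. By \eqref{e:transl}, one prox step sends the point with entries $y_v+u_v$ on $W_j$ to the point with entries $y_{v^+}-u_v$ on the next layer.

After three steps, $T$ acts on $u$ as minus the permutation matrix of $\pi$. The order of this matrix is a multiple of the order of $\pi$.
\end{proof}

\section{Conclusion and Open Problems}
In a CAT(0) cube complex of finite dimension, constant-step proximal splitting has a quantitative theory for inconsistent problems, provided that progress is measured over $P$ sweeps. If the complex is locally finite and $T$ has a fixed point, the inductive means of $P$ consecutive iterates converge to a fixed point. Three questions remain open.

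First, our exponent $\beta$ comes from the {\L}ojasiewicz inequality and is not explicit. We do not know whether $\beta=1/2$ is possible in Theorem \ref{t:main}(ii), as it is in Hilbert spaces. Second, the list of periods is exact when $m$ is unrestricted, but we have not determined it for fixed $m$ or for projectors alone. Third, the rotations in \cite{LP} show that some hypothesis on the space is necessary. It would be useful to know which other Hadamard spaces have asymptotically periodic splitting iterations.

\begin{thebibliography}{99}\small
\bibitem{AK} M.~A. Akcoglu and U.~Krengel. Nonlinear models of diffusion on a finite space. \emph{Probab. Theory Related Fields} 76 (1987).
\bibitem{ALL} D.~Ariza-Ruiz, L.~Leu\c{s}tean and G.~L\'opez-Acedo. Firmly nonexpansive mappings in classes of geodesic spaces. \emph{Trans. Amer. Math. Soc.} 366 (2014).
\bibitem{ALN} D.~Ariza-Ruiz, G.~L\'opez-Acedo and A.~Nicolae. The asymptotic behavior of the composition of firmly nonexpansive mappings. \emph{J. Optim. Theory Appl.} 167 (2015).
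\bibitem{Bacak14} M.~Ba\v{c}\'ak. Computing medians and means in Hadamard spaces. \emph{SIAM J. Optim.} 24 (2014).
\bibitem{BacakBook} M.~Ba\v{c}\'ak. \emph{Convex Analysis and Optimization in Hadamard Spaces}. De Gruyter, 2014.
\bibitem{Bacak23} M.~Ba\v{c}\'ak. Old and new challenges in Hadamard spaces. \emph{Jpn. J. Math.} 18 (2023).
\bibitem{Banert} S.~Banert. Backward--backward splitting in Hadamard spaces. \emph{J. Math. Anal. Appl.} 414 (2014).
\bibitem{Bauschke03} H.~H. Bauschke. The composition of projections onto closed convex sets in Hilbert space is asymptotically regular. \emph{Proc. Amer. Math. Soc.} 131 (2003).
\bibitem{BLL} A.~B\"erd\"ellima, F.~Lauster and D.~R. Luke. $\alpha$-firmly nonexpansive operators on metric spaces. arXiv:2104.11302.
\bibitem{BHV} L.~J. Billera, S.~P. Holmes and K.~Vogtmann. Geometry of the space of phylogenetic trees. \emph{Adv. in Appl. Math.} 27 (2001).
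\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BLT} J.~M. Borwein, G.~Li and M.~K. Tam. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. \emph{SIAM J. Optim.} 27 (2017).
\bibitem{BH} M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{Joswig} M.~Joswig. Projectivities in simplicial complexes and colorings of simple polytopes. \emph{Math. Z.} 240 (2002).
\bibitem{Kohlenbach19} U.~Kohlenbach. A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space. \emph{Found. Comput. Math.} 19 (2019).
\bibitem{Landau} E.~Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. \emph{Arch. Math. Phys.} (3) 5 (1903).
\bibitem{LN} B.~Lemmens and R.~Nussbaum. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press, 2012.
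\bibitem{LM} D.~R. Luke and M.~Mirhashemi. Quantitative convergence of proximal splitting iterations in uniformly convex metric spaces. arXiv:2605.03484.
\bibitem{LP} A.~Lytchak and A.~Petrunin. Cyclic projections in Hadamard spaces. arXiv:2104.09026.
\bibitem{RS} S.~Reich and I.~Shafrir. The asymptotic behavior of firmly nonexpansive mappings. \emph{Proc. Amer. Math. Soc.} 101 (1987).
\bibitem{Sageev} M.~Sageev. Ends of group pairs and non-positively curved cube complexes. \emph{Proc. London Math. Soc.} 71 (1995).
\end{thebibliography}
\end{document}
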